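\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Sf}{\mathcal{S}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Vs}{\mathcal{V}}
\newcommand{\Ip}{\mathcal{I}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator{\cp}{cp}
\DeclareMathOperator{\pr}{pr}

\title{Mesh-Independent Convergence of Two-Level Schwarz and Multigrid Solvers for the Odd-Degree Closest Point Method}
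\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The closest point method (CPM) turns the positive Helmholtz equation on a surface into a sparse linear system that is in general neither symmetric nor an M-matrix. We analyze fast solvers for this fully discrete system on smooth closed manifolds of any dimension and codimension, for interpolation of odd degree at least three and sufficiently fine meshes. We first show that cutting the computational tube in the embedding space can make the usual Schwarz subdomain matrices singular, however small the mesh size. With least-squares subdomain solves, a two-level Schwarz method is well defined for every partition. For bounded overlap multiplicity, its condition number is bounded in terms of the ratio of coarse mesh size to overlap. We then prove that multigrid with the CPM on every level contracts at a rate independent of the number of levels, given a sufficiently fine coarsest grid and a sufficiently large fixed number of smoothing steps. This holds for the W-cycle, and for the V-cycle with at least cubic transfers. In dimension two or more, a second-order accurate solution for smooth data is obtained with work proportional to the number of unknowns.
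\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\Sf\subset\mathbb{R}^d$ be a smooth closed manifold of dimension $m$, $1\le m<d$, with Laplace--Beltrami operator $\Delta_\Sf$. We are concerned with the fast solution of
\begin{equation}\label{eq:pde}
\Lo u:=(c-\Delta_\Sf)u=f,\qquad c>0 .
\end{equation}
One such problem is solved in each implicit time step for surface diffusion \cite{MR}, and the same operator underlies surface eigenvalue computations \cite{MBR}.

If \eqref{eq:pde} is discretized by surface finite elements \cite{DE}, the matrix is symmetric positive definite and optimal multilevel solvers are known \cite{BP,Li}. The \emph{closest point method} (CPM) \cite{RM,MR} needs no surface mesh. It combines Cartesian finite differences with interpolation in a thin tube around $\Sf$. Its matrix is non-symmetric and has off-diagonal entries of both signs, so neither the variational theory of iterative methods nor the M-matrix theory applies.

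May, Haynes and Ruuth \cite{MHR1,MHR2} developed restricted additive Schwarz (RAS) solvers and optimized variants for the CPM and studied them numerically. They list two-level solvers as a direction for further work \cite{MHR1}. Chen and Macdonald \cite{CM} introduced a multigrid method for a related closest point scheme and demonstrated its efficiency by experiment. They proved stability of that scheme for plane curves by an M-matrix argument, which they note fails in $\mathbb{R}^3$. Yazdani, Haynes and Ruuth \cite{YHR} proved convergence of the parallel Schwarz iteration for the continuous CPM on closed curves with two subdomains. They stress that, in the CPM, the subdivision takes place in the embedding space. For general manifolds, a continuous parallel Schwarz method is analyzed in \cite{QWW,Qin}. We know of no published convergence theorem for a two-level or multilevel solver of the discrete CPM system.

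This paper proves such theorems for every $m$ and $d$, when the interpolation degree $p\ge3$ is odd and the meshes are sufficiently fine. The standard cubic scheme is included. Section~\ref{sec:cpm} fixes the discretization. Section~\ref{sec:smooth} proves that damped Jacobi relaxation is a smoother and deduces a discrete $H^2$ estimate. The mechanism is that, over a plane, the CPM is dominated by a Markov chain on \emph{frequencies}, although its weights in space change sign. Section~\ref{sec:schwarz} shows that straight cuts in the embedding space can make a RAS subdomain matrix singular. It then proves that a two-level method with least-squares local solves is scalable for arbitrary partitions of bounded overlap multiplicity. Section~\ref{sec:mg} proves uniform convergence of the W-cycle and, with at least cubic transfers, of the V-cycle, provided that enough smoothing steps are taken. For $m\ge2$ and smooth $f$, it follows that \eqref{eq:pde} can be solved to accuracy $O(h^2)$ with work linear in the number of unknowns. Section~\ref{sec:conc} concludes.

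\section{The Closest Point Method}
\label{sec:cpm}

Let $\cp(x)$ be the point of $\Sf$ nearest to $x$. This map is smooth near $\Sf$. Fix an odd degree $p=2s-1\ge3$. In one variable, data on $\mathbb{Z}$ are interpolated on $[n,n+1]$ by the polynomial through the nodes $n-s+1,\dots,n+s$. Let $\phi$ be the interpolant of the unit impulse at $0$, and put $\Phi(x)=\prod_{i=1}^d\phi(x_i)$. The function $\Phi$ is Lipschitz and is supported in $[-s,s]^d$.

Fix $\gamma\ge s\sqrt d$. The computational tube $\Omega_h$ is a subset of a translate of $h\mathbb{Z}^d$. We assume only that it lies within distance $\gamma h$ of $\Sf$, and that it contains every node $x$ with $\Phi((y-x)/h)\ne0$ for some $y\in\Sf$. Thus it has on the order of $h^{-m}$ nodes. With $e_1,\dots,e_d$ the coordinate vectors, define
\begin{equation}\label{eq:K}
\Ip_hu(y)=\sum_{x\in\Omega_h}\Phi\Big(\frac{y-x}{h}\Big)u(x),\qquad
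\bK_hu(x)=\frac1{2d}\sum_{i=1}^d\sum_{\pm}\Ip_hu\big(\cp(x\pm he_i)\big).
\end{equation}
For a function $V$ on $\Sf$, let $J_hV$ be the restriction of $V\circ\cp$ to $\Omega_h$. The stabilized CPM of \cite{MR,MBR}, which is the scheme used in \cite{MHR2,YHR}, is
\begin{equation}\label{eq:cpm}
\bA_hu_h=J_hf,\qquad \bA_h=c\bI+\frac{2d}{h^2}(\bI-\bK_h).
\end{equation}
Fix a damping factor $0<\omega<1$. A relaxation sweep for $\bA_hu=b$ replaces $u$ by $u+\tau(b-\bA_hu)$, where $\tau=\omega h^2/(2d)$. This is damped Jacobi with the diagonal of the Cartesian Laplacian. It multiplies the residual by
\[
\bG_h=\bI-\tau\bA_h .
\]

Throughout, $h$ is small. Constants $C$ may depend on $\Sf,c,p,\gamma,\omega$, but not on $h$ or on the position of the grid. The size and the roughness of a grid function are measured by
\[
\|u\|_h^2=h^m\sum_{x\in\Omega_h}|u(x)|^2,\qquad
|u|_h^2=h^2\|u\|_h^2+h^m\!\!\sum_{\substack{x,x'\in\Omega_h\\ |x-x'|\le3\gamma h}}\!\!|u(x)-u(x')|^2 .
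\]
In identities between grid functions, $O(t)$ denotes a term whose norm $\|\cdot\|_h$ is at most $Ct$. The rows of $\bK_h$ sum to one and reach a distance of at most $3\gamma h$, so
\begin{equation}\label{eq:inverse}
h^2\|\bA_hu\|_h\le C|u|_h\le C\|u\|_h .
\end{equation}

On $\Sf$ we use the norms $\|V\|_k=\|\Lo^{k/2}V\|_{L^2}$, which are equivalent to the Sobolev norms. Let $\Vs_t$ be the span of the eigenfunctions of $\Lo$ with eigenvalue at most $t^{-2}$, and let $\Pi_t$ be the orthogonal projection onto it. For $x\in\Omega_h$, let $D_{k,t}W(x)$ be the supremum of $|W|,|\nabla W|,\dots,|\nabla^kW|$ over the geodesic ball of radius $\Lambda t$ about $\cp(x)$. The constant $\Lambda$ is fixed so large that this ball contains the closest points of all stencils of spacing $t$ used at $x$ below.

\begin{lemma}\label{lem:basic}
For smooth $W$ we have, at every node,
\begin{equation}\label{eq:taylor}
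|\bA_hJ_hW|\le CD_{2,h}W,\qquad |\bA_hJ_hW-J_h\Lo W|\le ChD_{3,h}W .
\end{equation}
For $h\le t\le1$, $V\in\Vs_{t/2}$ and $k=0,1,2,3$,
\begin{equation}\label{eq:sample}
\|D_{k,t}V\|_h\le C\|V\|_k .
\end{equation}
In particular, for $V\in\Vs_{h/2}$,
\begin{equation}\label{eq:cons}
\|J_hV\|_h\le C\|V\|_0,\qquad |J_hV|_h\le Ch\|V\|_1,\qquad \bA_hJ_hV=J_h\Lo V+O(h\|V\|_3).
\end{equation}
Finally, every grid function $u$ has a \emph{lift} $F\in\Vs_h$, depending linearly on $u$, such that
\begin{equation}\label{eq:lift}
\|F\|_0\le C\|u\|_h,\qquad h\|F\|_1+\|u-J_hF\|_h\le C|u|_h .
\end{equation}
\end{lemma}

\begin{proof}
Put $\tilde W=W\circ\cp$. For $k=2,3$, the interpolated values in $\bK_hJ_hW(x)$ differ from $\tilde W(x\pm he_i)$ by at most $Ch^kD_{k,h}W(x)$. Taylor's formula and the identity $\Delta\tilde W=\Delta_\Sf W$ on $\Sf$ (see \cite{RM}) give \eqref{eq:taylor}.

By the scaled Sobolev inequality, the supremum of $|\nabla^kV|^2$ over a ball of radius $\Lambda t$ is at most $Ct^{-m}\sum_{i\le m}t^{2i}\int|\nabla^{k+i}V|^2$, with the integrals taken over the doubled ball. Each point lies in at most $C(t/h)^m$ of these doubled balls, and $t^i\|V\|_{k+i}\le2^i\|V\|_k$. This proves \eqref{eq:sample}, and \eqref{eq:cons} follows.

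For the lift, let $F_0=\Ip_hu$ on $\Sf$ and $F=\Pi_hF_0$. The interpolation weights are Lipschitz and sum to one. Hence $\|F_0\|_0\le C\|u\|_h$ and $h\|F_0\|_1\le C|u|_h$. The same bounds hold for $F$, and $\|F-F_0\|_0\le h\|F_0\|_1$. Now write
\[
u(x)-F(\cp x)=[u(x)-F_0(y)]+[F_0(y)-F(y)]+[F(y)-F(\cp x)].
\]
Square, integrate over the $y\in\Sf$ within geodesic distance $h$ of $\cp(x)$, and sum over $x$. Each bracket contributes at most $C|u|_h^2$, the last one by \eqref{eq:sample}.
\end{proof}

\section{The Smoothing and Regularity Analysis}
\label{sec:smooth}

Although $\phi$ changes sign, its Fourier transform $\hat\phi(\xi)=\int\phi(t)e^{-i\xi t}\,dt$ does not. This is known from the stability theory of semi-Lagrangian schemes \cite{FM}. We include a proof, because we also need complex frequencies.

\begin{lemma}\label{lem:kernel}
On $\mathbb{R}^d$ we have $\hat\Phi\ge0$, with zeros only where some coordinate is a nonzero multiple of $2\pi$. Moreover, for real $\xi$ and $\eta$ with $|\eta|\le1$,
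\begin{equation}\label{eq:kernel}
\sum_{k\in2\pi\mathbb{Z}^d}\hat\Phi(\xi+k)=1,\qquad 1-\hat\Phi(\xi)\le C|\xi|^4,\qquad
\sum_{k\in2\pi\mathbb{Z}^d}|\hat\Phi(\xi+i\eta+k)|\le1+C|\eta|^2 .
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat one variable. The polynomials used on $[n-1,n]$ and $[n,n+1]$ share $p$ nodes. Their difference is therefore $P(t-n)$ times the central difference of order $2s$ of the data at $n$, where $P(t)=t\prod_{j=1}^{s-1}(t^2-j^2)/p!$. So $\phi$ is the central difference of order $2s$ of $P(t)\mathbf 1_{t>0}$. The coefficient of $t^{2r-1}$ in $P$ has sign $(-1)^{s-r}$. Transforming for $\operatorname{Im}\xi<0$ and continuing analytically, we obtain
\[
\hat\phi(\xi)=\sum_{r=1}^sf_r(\xi)^2,\qquad f_r(\xi)=b_r\,\xi^{-r}\big(2\sin(\xi/2)\big)^s,\qquad b_r>0 .
\]
This gives the sign and the zeros. The first relation in \eqref{eq:kernel} is Poisson summation. The second follows from it, since the terms with $k\ne0$ sum to $O(\xi^{2s})$ near $0$. Each $f_r$ is entire, real on the real axis, and $O((1+|\xi|)^{-1})$ in horizontal strips. Thus $\sum_{k,r}|f_r(\xi+i\eta+k)|^2$ is even in $\eta$, equals $1$ at $\eta=0$, and has a uniformly bounded second derivative for $|\eta|\le1$. This gives the third relation.
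\end{proof}

The central estimate concerns a plane in arbitrary position relative to the grid. Let $T\subset\mathbb{R}^d$ be an $m$-dimensional subspace with orthogonal projection $\pr$. Let $\Gamma$ consist of the points of a lattice $x_0+\mathbb{Z}^d$ within distance $\gamma+1$ of $T$. Define $\Ip$ and $\bK$ on $\ell^2(\Gamma)$ by \eqref{eq:K} with $h=1$ and $\cp=\pr$, and put $\bG=(1-\omega)\bI+\omega\bK$. Let $[u]^2$ be the sum of $|u(x)-u(x')|^2$ over all pairs in $\Gamma$ with $|x-x'|\le3\gamma$.

\begin{lemma}\label{lem:flat}
There is a constant $C$, independent of $T$ and $x_0$, such that
\[
\|\bG^nu\|_{\ell^2}+\sqrt{n+1}\,[\bG^nu]\le C\|u\|_{\ell^2}\qquad\text{for all }n\ge0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the chain on frequencies.}
For a function $U$ on $T$, put $\Nc U(x)=\frac1{2d}\sum_{i,\pm}U(\pr(x\pm e_i))$. Let $u_n=\bG^nu$, and let $U_n=\Ip u_n$ on $T$. Then
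\begin{equation}\label{eq:evol}
u_{n+1}=(1-\omega)u_n+\omega\Nc U_n,\qquad U_{n+1}=\Gc U_n,\qquad \Gc=(1-\omega)+\omega\Ip\Nc .
\end{equation}
For $\xi\in T$ let $E_\xi(y)=e^{i\xi\cdot y}$ and $a(\xi)=\frac1d\sum_i\cos\xi_i$. Then $\Nc E_\xi(x)=a(\xi)e^{i\xi\cdot x}$, and Poisson summation gives
\begin{equation}\label{eq:mode}
\Gc E_\xi=(1-\omega)E_\xi+\omega a(\xi)\sum_{k\in2\pi\mathbb{Z}^d}\hat\Phi(\xi+k)e^{-ik\cdot x_0}E_{\pr(\xi+k)} .
\end{equation}
Taking absolute values of the coefficients, we define a positive operator on bounded functions of $\xi\in T$ by
\[
\Qc w(\xi)=\big|1-\omega+\omega a(\xi)\hat\Phi(\xi)\big|\,w(\xi)+\omega|a(\xi)|\sum_{k\ne0}\hat\Phi(\xi+k)\,w(\pr(\xi+k)).
\]
By Lemma~\ref{lem:kernel}, $\Qc1\le1-\omega(1-|a|)\le1$.

\emph{Step 2: only low frequencies survive.}
Let $\bar\xi\in[-\pi,\pi]^d$ be congruent to $\xi$ modulo $2\pi\mathbb{Z}^d$. Put $M^2=2\pi^2d$ and $\varphi(\xi)=\min\{|\xi|,M\}^2$. Since $|\pr\bar\xi|\le|\bar\xi|$,
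\[
\Qc\varphi(\xi)\le(1-\omega)\varphi(\xi)+\omega\big[\hat\Phi(\bar\xi)|\bar\xi|^2+(1-\hat\Phi(\bar\xi))M^2\big].
\]
The bracket is at most $C|\bar\xi|^2$. It is also at most $(1-c_1)M^2$ for some $c_1>0$, because $\hat\Phi$ is positive on $[-\pi,\pi]^d$ and $|\bar\xi|^2\le M^2/2$.

We claim that $|\bar\xi|^2\le C(1-\Qc1(\xi))$ when $|\xi|\le M$. If $a(\xi)\ge-1+1/d$, this follows from $1-|a|\ge\min\{1-a,1/d\}$. Otherwise every $\cos\xi_i$ is negative, so $\hat\Phi(\xi)$ is bounded below, and $a(\xi)\le-1/2$. The terms $1-\omega$ and $\omega a\hat\Phi$ in the first coefficient of $\Qc$ then have opposite signs, and their cancellation bounds $1-\Qc1(\xi)$ below. This proves the claim.

Use the first bound on the bracket for $|\xi|\le M$, and the second for $|\xi|>M$. For some $c_2>0$ we get
\[
\Qc\varphi\le(1-c_2)\varphi+C(1-\Qc1).
\]
Applying $\Qc^n$ and summing over $n$ yields $\sum_{n\ge0}\Qc^n\varphi\le C$.

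Next let $\psi(\xi)=\min\{|\xi|,\varepsilon_0\}$ with a small fixed $\varepsilon_0\in(0,1)$. Then $\Qc\psi\le\psi$. This is clear for $|\xi|\ge\varepsilon_0$. For $|\xi|<\varepsilon_0$ it follows from $\Qc\psi\le(1-c_3|\xi|^2)|\xi|+C|\xi|^4$, where $c_3>0$. So $\Qc^n\psi$ decreases with $n$. Also $(\Qc^n\psi)^2\le\Qc^n\varphi$ by the Cauchy--Schwarz inequality. Therefore
\begin{equation}\label{eq:decay}
\Qc^n\psi\le C(n+1)^{-1/2}.
\end{equation}

\emph{Step 3: comparison with the heat flow.}
For $U=\int E_\xi\,d\mu(\xi)$, with $\mu$ a finite complex measure on $T$, put
\[
N_R(U)=\int(1+R\psi)\,d|\mu| .
\]
As $\psi$ is subadditive, $N_R(UV)\le N_R(U)N_R(V)$. By \eqref{eq:mode}, $\Gc$ does not increase $N_0$, and $N_R(\Gc^nE_\xi)\le\Qc^n(1+R\psi)(\xi)$. Let $\Hc=\exp(\frac{\omega}{2d}\Delta_T)$, and suppose that $1\le n\le R^2\le2n$. We claim that
\begin{equation}\label{eq:compare}
N_R\big((\Gc^n-\Hc^n)U\big)\le Cn^{-1/10}N_R(U).
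\end{equation}
It suffices to take $U=E_\xi$. The left side is then at most $C$, by \eqref{eq:decay}. This settles the case $|\xi|\ge n^{-2/5}$, in which $N_R(E_\xi)\ge\varepsilon_0n^{1/10}$. For smaller $\xi$, \eqref{eq:kernel} and \eqref{eq:mode} give $N_0((\Gc-\Hc)E_\xi)\le C|\xi|^4$. The identity $\Gc^n-\Hc^n=\sum_{j<n}\Gc^{n-1-j}(\Gc-\Hc)\Hc^j$ then bounds the left side by $CRn|\xi|^4\le Cn^{-1/10}$.

We localize this estimate with exponential weights, in the manner of Davies \cite{Davies}. Identify $T$ with $\mathbb{R}^m$. Choose $\chi\in C_c^\infty(T)$ whose integer translates sum to one, and set
\[
\chi_\alpha(y)=\chi(y/R-\alpha),\qquad X_R(U)^2=R^m\sum_{\alpha\in\mathbb{Z}^m}N_R(\chi_\alpha U)^2\qquad(R\ge1).
\]
Note that $N_R(\chi_\alpha)\le C$. Formula \eqref{eq:mode} remains true for complex frequencies. By \eqref{eq:kernel} and $|a(\xi+i\eta)|\le\cosh|\eta|$, the operator $e^{\eta\cdot y}\Gc e^{-\eta\cdot y}$ has $N_0$-norm at most $1+C|\eta|^2$ for $\eta\in T$, $|\eta|\le1$. The same holds for $\Hc$.

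Take $\eta$ of length $1/R$ in the direction of $\alpha-\beta$, and let $\tilde\chi_\beta$ be a cutoff at scale $R$ that equals one on the support of $\chi_\beta$. Then $N_0(e^{-\eta\cdot y}\chi_\alpha)N_0(e^{\eta\cdot y}\tilde\chi_\beta)\le Ce^{-|\alpha-\beta|}$ and $(1+C|\eta|^2)^n\le C$. Together with $N_R\le(1+R)N_0$ and \eqref{eq:compare}, this gives
\[
N_R\big(\chi_\alpha(\Gc^n-\Hc^n)(\chi_\beta U)\big)\le C\min\{n^{-1/10},Re^{-|\alpha-\beta|}\}\,N_R(\chi_\beta U).
\]
The sum of the minimum over $\alpha$ is at most $Cn^{-1/10}\log^m(n+1)$. By Young's inequality,
\begin{equation}\label{eq:local}
X_R\big((\Gc^n-\Hc^n)U\big)\le Cn^{-1/20}X_R(U).
\end{equation}

\emph{Step 4: induction on the time scale.}
The algebra property shows that $X_R$ and $X_{R'}$ are uniformly equivalent when $R'\le R\le2R'$. Since $\sup|U|\le N_R(U)$, and since $\int(1+|\xi|)|\hat V|\le C\|V\|_{H^{m+2}}$, scaling gives
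\[
C^{-1}\|U\|_{L^2}\le X_R(U)\le C\sum_{j\le m+2}R^j\|\nabla^jU\|_{L^2}.
\]
Put $x_n=X_{\sqrt n}(U_n)$ and $y_n=\|U_n\|_{L^2}$. For $n\ge2$, let $n'=\lfloor n/2\rfloor$ and $n''=n-n'$, and write
\[
U_n=\Hc^{n''}U_{n'}+(\Gc^{n''}-\Hc^{n''})U_{n'} .
\]
The operator $\Hc^{n''}$ is a contraction on $L^2$, and it maps $L^2$ to $X_{\sqrt n}$ with uniformly bounded norm. So \eqref{eq:local} yields
\[
x_n\le C_0y_{n'}+Cn^{-1/20}x_{n'},\qquad y_n\le y_{n'}+Cn^{-1/20}x_{n'} .
\]
Thus $\max\{x_n/C_0,y_n\}$ grows by a factor of at most $1+Cn^{-1/20}$ from $n'$ to $n$. The product of these factors under repeated halving is bounded. Moreover $x_1+y_1\le C\|u\|_{\ell^2}$, because each translate of $\Phi$ has compact support and restricts to a function on $T$ with $N_0\le(2\pi)^{-d}\int\hat\Phi=1$. Hence $x_n\le C\|u\|_{\ell^2}$ for all $n\ge1$.

Finally, $|U(y)-U(y')|\le C(1+|y-y'|)R^{-1}N_R(U)$. Apply this and $\sup|U|\le N_R(U)$ to the pieces $\chi_\alpha U_n$, with $R=\sqrt n$. Each piece affects at most $CR^m$ nodes, and each node is affected by at most $C$ pieces. Therefore $\|\Nc U_n\|_{\ell^2}+\sqrt n\,[\Nc U_n]\le Cx_n$. By \eqref{eq:evol},
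\[
u_n=(1-\omega)^nu+\omega\sum_{j<n}(1-\omega)^{n-1-j}\Nc U_j ,
\]
and the lemma follows, since $\Nc U_0=\bK u$ is also bounded.
\end{proof}

We now return to $\Sf$. For $F\in\Vs_h$, induction on $n$ gives
\begin{equation}\label{eq:duhamel}
\bG_h^nJ_hF=J_h(1-\tau\Lo)^nF+\sum_{j<n}\bG_h^{n-1-j}z_j,\qquad z_j=\tau(J_h\Lo-\bA_hJ_h)(1-\tau\Lo)^jF .
\end{equation}
By \eqref{eq:cons} and the spectral theorem,
\begin{equation}\label{eq:zj}
\|z_j\|_h\le Ch^3\|(1-\tau\Lo)^jF\|_3\le C(1+j)^{-(3-\sigma)/2}h^\sigma\|F\|_\sigma\qquad(0\le\sigma\le1).
\end{equation}

\begin{theorem}\label{thm:reg}
Let $p\ge3$ be odd. There are $h_*>0$ and $C$ such that, for $h\le h_*$ and all $n\ge0$,
\begin{equation}\label{eq:smoothing}
\|\bG_h^nu\|_h+\sqrt{n+1}\,|\bG_h^nu|_h\le C\|u\|_h .
\end{equation}
Moreover, $\bA_h$ is invertible, and every grid function can be written as
\begin{equation}\label{eq:H2}
u=J_hV+e,\qquad V\in\Vs_h,\qquad \|V\|_2+h^{-2}\|e\|_h\le C\|\bA_hu\|_h .
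\end{equation}
In particular, $\|u\|_h\le C\|\bA_hu\|_h$.
\end{theorem}

\begin{proof}
We first prove \eqref{eq:smoothing} with $C$ independent of $n$, but only for $h$ below a threshold that depends on $n$. Measure lengths in units of $h$, and tile $\mathbb{R}^d$ by cubes of side $n+1$. For a cube that meets $\Omega_h$, choose the tangent plane at a nearby point of $\Sf$. The values of $\bG_h^nu$ within distance $3\gamma$ of the cube depend only on the values of $u$ in a concentric cube of side $C(n+1)$. On that larger cube, $\cp$ differs from the projection onto the plane by at most $C(n+1)^2h$. Since $\Phi$ is Lipschitz, the rows of $\bG_h$ differ there from the corresponding rows of $\bG$ by $O_n(h)$. Apply Lemma~\ref{lem:flat} to the restriction of $u$ to the larger cube, extended by zero, and sum the squares. The larger cubes have overlap bounded independently of $n$. This proves \eqref{eq:smoothing} with the constant $C+O_n(h)$.

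To remove the dependence of the threshold on $n$, fix a large $n_0$, and take $h$ so small that the bound holds for $n\le2n_0$. Let $\beta_n$ be the best constant in \eqref{eq:smoothing} for all exponents up to $n$. Let $\|u\|_h=1$. By \eqref{eq:lift}, $\bG_h^{n_0}u=J_hF+e$ with $\|F\|_0\le C$ and $h\|F\|_1+\|e\|_h\le Cn_0^{-1/2}$. Interpolation between the two bounds on $F$ gives $h^{1/2}\|F\|_{1/2}\le Cn_0^{-1/4}$. For $n>2n_0$ and $k=n-n_0$, \eqref{eq:duhamel} and \eqref{eq:zj} give
\[
\bG_h^nu=J_h(1-\tau\Lo)^kF+\sum_{j<k}\bG_h^{k-1-j}z_j+\bG_h^ke,\qquad \|z_j\|_h\le Cn_0^{-1/4}(1+j)^{-5/4}.
\]
By \eqref{eq:cons}, the first term has size at most $C$ and roughness at most $Ck^{-1/2}$. Since $k\ge n/2$ and $\sum_{j<k}(k-j)^{-1/2}(1+j)^{-5/4}\le Ck^{-1/2}$, we obtain $\beta_n\le C+Cn_0^{-1/4}\beta_n$. Here $C$ does not depend on $n_0$, so a large $n_0$ proves \eqref{eq:smoothing}.

For the second assertion, let $F$ be the lift of $\bG_h^nr$, and define the linear map
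\[
\mathbf Yr=J_h\Lo^{-1}F+\tau\sum_{j<n}\bG_h^jr .
\]
By \eqref{eq:cons}, \eqref{eq:lift} and \eqref{eq:smoothing},
\[
\bA_h\mathbf Yr=J_hF+O(h\|F\|_1)+r-\bG_h^nr=r+O(n^{-1/2}\|r\|_h).
\]
Fix $n$ so that $\|\bA_h\mathbf Y-\bI\|\le1/2$. Then $\bA_h$ is invertible, and $u=\mathbf Yr$ for some $r$ with $\|r\|_h\le2\|\bA_hu\|_h$. The two terms of $\mathbf Yr$ provide \eqref{eq:H2}.
\end{proof}

\section{The Two-Level Schwarz Convergence Analysis}
\label{sec:schwarz}

The local problems of RAS \cite{CS,MHR2} use principal submatrices of $\bA_h$. Consistency suggests that they behave like Dirichlet problems on pieces of $\Sf$ as $h\to0$; compare \cite[Theorem~1]{YHR}. For cuts made in the embedding space this can fail, because an oblique cut removes the nodes with negative interpolation weights first.

\begin{proposition}\label{prop:singular}
Let $d=2$ and $p=3$, and let $\Sf$ contain the segment $[-2,2]\times\{0\}$. For every sufficiently small $h$ there are a position of the grid and a subdomain, cut from $\Omega_h$ by two lines of slopes $\pm1/3$, whose principal submatrix of $\bA_h$ is singular.
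\end{proposition}

\begin{proof}
Place the nodes at $(ih,(n-t)h)$, where $0\le t\le1/2$. Let $I=\lfloor1/h\rfloor$, and let $D$ be the set of nodes along the segment with $|i|+3n\le I$. Near $D$ we have
\[
\bK_hu(i,n)=(\bT U)_i:=\tfrac14(U_{i-1}+2U_i+U_{i+1}),\qquad U_i=\sum_n\phi(t-n)u(i,n).
\]
Put $w_i=\sum_{3n\le I-|i|}\phi(t-n)$, which vanishes for $|i|>I+3$. Suppose that $w_i(\bT U)_i=\lambda U_i$ for all $i$, with $U\ne0$ and $\lambda\ne0$. Then $u=\mathbf 1_D\bT U$ is an eigenvector of $\mathbf 1_D\bK_h$ with eigenvalue $\lambda$. So it suffices to achieve $\lambda=1+ch^2/4$.

On the indices $|i|\le I+3$ the matrix $\bT$ is positive definite. Hence $\operatorname{diag}(w)\bT$ has a real spectrum, with largest eigenvalue
\[
\lambda(t)=\max_{z\ne0}\ \frac{\sum_iw_i(\bT z)_i^2}{z^T\bT z}.
\]
This is continuous in $t$, and $\lambda(0)\le1$ because then $w_i\in\{0,1\}$.

At $t=1/2$ the four interpolation weights are $(-1,9,9,-1)/16$. With $j=I-|i|$, we have $w_i=1$ for $j\ge6$, $w_i=17/16$ for $3\le j\le5$, and $w_i=1/2$ for $0\le j\le2$. Take $z_i=0,\frac13,\frac23,1$ for $j\le2$, $j=3$, $j=4$, $j\ge5$, respectively. Then $(\bT z)_i=\frac1{12},\frac13,\frac23,\frac{11}{12}$ for $j=2,3,4,5$, and
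\begin{align*}
\sum_iw_i(\bT z)_i^2-z^T\bT z&=\sum_i(w_i-1)(\bT z)_i^2-\frac1{16}\sum_i(z_{i+1}-z_{i-1})^2\\
&=\frac2{16}\cdot\frac{201-8-160}{144}=\frac{11}{384}.
\end{align*}
Since $z^T\bT z\le2/h$, we get $\lambda(1/2)\ge1+11h/768>1+ch^2/4$ for small $h$. The intermediate value theorem completes the proof.
\end{proof}

The example does not apply to interfaces aligned with the normals, which are constructed in \cite{MHR2}. It does show that a theory for arbitrary partitions needs different local problems. We keep the local unknowns, but use all equations in which they appear, in the least-squares sense.

Let $\tilde\Omega_1,\dots,\tilde\Omega_{N_S}$ be \emph{any} partition of $\Omega_h$. For $0\le\delta\le1$, let $\Omega_j$ be the set of nodes within Euclidean distance $\delta$ of $\tilde\Omega_j$. Let $\mathcal W_j$ be the space of grid functions supported in $\Omega_j$. For the coarse space, take $h\le H\le1$, let $B$ be the centered tensor-product cubic B-spline, and let $\mathcal W_0$ be the span of the grid functions $B((\cp(x)-z)/H)$, $z\in H\mathbb{Z}^d$. The coarse grid need not resolve $\Sf$. Define
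\begin{equation}\label{eq:AS}
\bB_jr=\operatorname*{arg\,min}_{v\in\mathcal W_j}\|r-\bA_hv\|_h,\qquad \bB=\sum_{j=0}^{N_S}\bB_j .
\end{equation}
The minimizations are independent of each other. This is additive Schwarz for the normal equations; see \cite{AJS} for an algebraic treatment of such methods. The proof below uses the stable splitting argument \cite{TW}, in the form familiar from fourth-order problems \cite{Brenner}. Estimate \eqref{eq:H2} is what makes that argument available.

\begin{theorem}\label{thm:AS}
Let $p\ge3$ be odd and $h\le h_*$. Suppose that each node lies in at most $N_c$ of the sets $\Omega_j$. Then $\bA_h\bB$ is symmetric, and its spectrum lies in
\[
\Big[\,C^{-1}\Big(1+\frac{H}{\delta+h}\Big)^{-4},\ C\,\Big].
\]
The constant may depend on $N_c$, but not on $h$, $H$, $\delta$, or the number and shapes of the subdomains.
\end{theorem}

\begin{proof}
The matrix $\bA_h\bB_j$ is the orthogonal projection onto $\bA_h\mathcal W_j$. So $\bA_h\bB$ is symmetric, and $(\bA_h\bB r,r)_h=\sum_j\|\bA_h\bB_jr\|_h^2$. For $j\ge1$, the $j$th term is at most the squared norm of $r$ on those rows of $\bA_h$ that involve $\Omega_j$. Each row involves at most $CN_c$ subdomains, which proves the upper bound.

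For the lower bound, let $\|r\|_h=1$ and $u=\bA_h^{-1}r$. If $u=\sum_jv_j$ with $v_j\in\mathcal W_j$, then
\[
1=\sum_j(\bA_h\bB_jr,\bA_hv_j)_h\le(\bA_h\bB r,r)_h^{1/2}\Big(\sum_j\|\bA_hv_j\|_h^2\Big)^{1/2}.
\]
It remains to find such $v_j$ with $\sum_j\|\bA_hv_j\|_h^2\le C(1+H/(\delta+h))^4$.

Write $u=J_hV+e$ as in \eqref{eq:H2}. We claim that there is a cubic spline $V_0$ on $H\mathbb{Z}^d$ such that $W=V-V_0|_\Sf$ satisfies
\begin{equation}\label{eq:coarse}
\|D_{k,h}W\|_h\le CH^{2-k},\qquad k=0,1,2 .
\end{equation}
If $H$ exceeds a small constant depending on $\Sf$, take $V_0=0$. Otherwise let $V_H=\Pi_HV$, and put $V_0(y)=\sum_zB((y-z)/H)V_H(\cp z)$, summing over the splines that meet $\Sf$. Such sums reproduce affine functions. Taylor expansion of $V_H\circ\cp$ therefore gives $D_{k,h}(V_H-V_0)\le CH^{2-k}D_{2,2H}V_H$. Also $V-V_H\in\Vs_h$ and $\|V-V_H\|_k\le H^{2-k}\|V\|_2$. Now \eqref{eq:sample} proves \eqref{eq:coarse}.

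Take $v_0=J_hV_0$. By \eqref{eq:taylor}, \eqref{eq:sample} and \eqref{eq:coarse}, $\|\bA_hv_0\|_h\le C$. If $\delta<4\gamma h$, take $v_j=\mathbf 1_{\tilde\Omega_j}(J_hW+e)$ for $j\ge1$. Then \eqref{eq:inverse} gives $\sum_{j\ge1}\|\bA_hv_j\|_h^2\le C(H/h)^4$, as required.

If $\delta\ge4\gamma h$, choose nonnegative cutoffs in $\mathbb{R}^d$ that equal one within distance $\delta/4$ of $\tilde\Omega_j$ and vanish beyond distance $\delta/2$. Every point of $\Sf$ is within $\gamma h$ of a node. Hence the cutoffs sum to at least one on $\Sf$, and each point of $\Sf$ lies in at most $N_c$ of their supports. Normalizing gives a partition of unity $\theta_j$ on $\Sf$ with $|\nabla^k\theta_j|\le C\delta^{-k}$ for $k\le2$, and $J_h\theta_j$ is supported in $\Omega_j$. Take $v_j=J_h(\theta_jW)+\mathbf 1_{\tilde\Omega_j}e$. By \eqref{eq:taylor}, \eqref{eq:inverse} and \eqref{eq:coarse},
\[
\sum_{j\ge1}\|\bA_hv_j\|_h^2\le C\sum_{k=0}^2\delta^{2k-4}\|D_{k,h}W\|_h^2+Ch^{-4}\|e\|_h^2\le C(1+H/\delta)^4 .\qedhere
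\]
\end{proof}

Conjugate gradients may thus be applied to $\bA_h\bB y=J_hf$, with $u_h=\bB y$. For bounded $H/\delta$ and $N_c$, the number of iterations needed for a given relative residual is bounded independently of the mesh and of the number of subdomains.

\section{The Multigrid Convergence Analysis}
\label{sec:mg}

We now avoid both subdomain factorizations and normal equations. Take mesh sizes $h_l=2^{-l}h_0$, $0\le l\le L$, with $h_0\le h_*$, and use the matrix \eqref{eq:cpm} on every level. As in \cite{CM}, data move between levels by interpolation at closest points:
\[
\bP v=J_h\Ip_{2h}^{(q)}v,\qquad \bR r=J_{2h}\Ip_h^{(q)}r .
\]
Here $\Ip^{(q)}$ is interpolation of a fixed odd degree $q$, $1\le q\le p$.

The coarsest problem is solved exactly. A cycle on a finer level performs $\nu$ sweeps and restricts the residual. It then applies $\mu$ cycles to the coarse equation, starting from zero, adds the prolonged result, and performs $\nu$ more sweeps. The V-cycle has $\mu=1$ and the W-cycle has $\mu=2$. With $h=h_l$, a cycle multiplies the residual by
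\begin{equation}\label{eq:cycle}
\bM_l=\bG_h^\nu\big[\bI-\bZ\bR+\bZ\bM_{l-1}^\mu\bR\big]\bG_h^\nu,\qquad \bZ=\bA_h\bP\bA_{2h}^{-1},\qquad \bM_0=0 .
\end{equation}
We separate smoothing from approximation, following Hackbusch \cite{Hackbusch}. The usual duality proof of the approximation property needs a consistent adjoint, which is not available here. We therefore work with residuals throughout.

\begin{lemma}\label{lem:transfer}
The operators $\bR$ and $\bZ$ are uniformly bounded. For $F\in\Vs_h$,
\[
\bR J_hF=J_{2h}F+O(h\|F\|_1),\qquad \bZ J_{2h}F=J_hF+\bA_hb+O(h\|F\|_1),
\]
where $\|b\|_h\le Ch^2\|F\|_0$. If $q\ge3$, the term $\bA_hb$ may be omitted.
\end{lemma}

\begin{proof}
The operators $\bP$ and $\bR$ have bounded entries, and boundedly many nonzeros in each row and column. The interpolation error bound and \eqref{eq:sample} give the formula for $\bR J_hF$. They also give, for $V\in\Vs_h$,
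\begin{equation}\label{eq:P}
\bP J_{2h}V=J_hV+O(h^k\|V\|_k),
\end{equation}
with $k=2$, and with $k=3$ if $q\ge3$.

Let $\|g\|_{2h}=1$. By \eqref{eq:H2} on the coarse level and \eqref{eq:P}, $\bP\bA_{2h}^{-1}g=J_hV+O(h^2)$ with $V\in\Vs_{2h}$ and $\|V\|_2\le C$. So $\|\bZ g\|_h\le C$, by \eqref{eq:cons} and \eqref{eq:inverse}.

Now put $V=\Lo^{-1}F$ and $b=\bP J_{2h}V-J_hV$. By \eqref{eq:cons}, $J_{2h}F=\bA_{2h}J_{2h}V+O(h\|F\|_1)$. Hence
\[
\bZ J_{2h}F=\bA_h(J_hV+b)+O(h\|F\|_1)=J_hF+\bA_hb+O(h\|F\|_1).
\]
The bound on $b$ is \eqref{eq:P} with $k=2$. With $k=3$ we get $\bA_hb=O(h\|F\|_1)$.
\end{proof}

We can now prove the main results. The first holds in the plain Euclidean norm of the residual, and allows linear transfers.

\begin{theorem}\label{thm:W}
Let $p\ge3$ be odd and $h_0\le h_*$. There are $\nu_0$ and $C$, independent of $h_0$ and $L$, such that for all $\nu\ge\nu_0$ the W-cycle satisfies
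\[
\|\bM_Lr\|_{h_L}\le C\nu^{-1/2}\|r\|_{h_L}.
\]
\end{theorem}

\begin{proof}
Let $h=h_l$ and $\|r\|_h=1$. By \eqref{eq:smoothing} and \eqref{eq:lift}, $\bG_h^\nu r=J_hF+e$ with $\|F\|_0\le C$ and $h\|F\|_1+\|e\|_h\le C\nu^{-1/2}$. Lemma~\ref{lem:transfer} gives
\[
(\bI-\bZ\bR)\bG_h^\nu r=-\bA_hb+O(\nu^{-1/2}),\qquad\|b\|_h\le Ch^2 .
\]
Since $\bG_h$ commutes with $\bA_h$, \eqref{eq:inverse} and \eqref{eq:smoothing} show that
\[
\|\bG_h^\nu\bA_hb\|_h\le Ch^{-2}|\bG_h^\nu b|_h\le C\nu^{-1/2}.
\]
By \eqref{eq:cycle}, therefore, $\|\bM_l\|\le C_1\nu^{-1/2}+C_1\|\bM_{l-1}\|^2$. If $4C_1^2\nu^{-1/2}\le1$, induction gives $\|\bM_l\|\le2C_1\nu^{-1/2}$ for all $l$.
\end{proof}

For the V-cycle we use a norm that measures half a derivative. Put
\[
\sigma_t(F)=\big\|\min\{1,t\Lo^{1/2}\}F\big\|_0,\qquad \|F\|_*=\sup_{t>0}t^{-1/2}\sigma_t(F),
\]
\[
\|r\|_{*,h}=\min_{F\in\Vs_h}\big(\|F\|_*+h^{-1/2}\|r-J_hF\|_h\big).
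\]
Then $C^{-1}\|r\|_h\le\|r\|_{*,h}\le h^{-1/2}\|r\|_h$. For smooth $f$, \eqref{eq:lift} shows that $\|J_hf\|_{*,h}$ is bounded independently of $h$.

\begin{theorem}\label{thm:V}
Let $p\ge q\ge3$ be odd and $h_0\le h_*$. There are $\nu_0$ and $C$, independent of $h_0$ and $L$, such that for all $\nu\ge\nu_0$ the V-cycle satisfies
\[
\|\bM_Lr\|_{*,h_L}\le C\nu^{-1/4}\log^2\nu\ \|r\|_{*,h_L}.
\]
\end{theorem}

\begin{proof}
Let $\nu\ge2$ and $\varepsilon=\nu^{-1/8}\log\nu$. By a \emph{splitting} on a level of mesh size $h$ we mean a representation $J_hF+e$ with $F\in\Vs_h$. We call $F$ its \emph{smooth part} and
\[
\eta=h^{-1/2}\big(h\|F\|_1+\|e\|_h\big)
\]
its \emph{defect}. Since $h\|F\|_1=\sigma_h(F)$, the defect is at most $\|F\|_*+h^{-1/2}\|e\|_h$. A \emph{multiplier} will mean a function of $\Lo$ of modulus at most one. Multipliers do not increase any $\sigma_t$.

\emph{Step 1: the effect of $\nu$ sweeps.}
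Let $\Theta_h=(1-\tau\Lo)^\nu\Pi_h$, and put $v=\bG_h^\nu(J_hF+e)-J_h\Theta_hF$. By \eqref{eq:duhamel}, \eqref{eq:zj} with $\sigma=1$, and \eqref{eq:smoothing},
\[
\|v\|_h+\sqrt\nu\,|v|_h\le Ch^{1/2}\eta\log\nu .
\]
Let $Y$ be the lift of $v$. Since $\sigma_t(Y)\le\min\{\|Y\|_0,t\|Y\|_1\}$, we obtain a splitting $\bG_h^\nu(J_hF+e)=J_h(\Theta_hF+Y)+e'$ with
\begin{equation}\label{eq:step}
h^{-1/2}\|e'\|_h\le C\varepsilon\eta,\qquad t^{-1/2}\sigma_t(Y)\le C\varepsilon\eta\min\{(h/t)^{1/4},(t/h)^{1/2}\}.
\end{equation}
The last minimum is summable over dyadic $h$, uniformly in $t$. So if one such $Y_l$ is produced on each level, always from a splitting of defect at most $\eta$, then
\begin{equation}\label{eq:sum}
\Big\|\sum_l\Psi_lY_l\Big\|_*\le C\varepsilon\eta\qquad\text{for any multipliers }\Psi_l .
\end{equation}
By the spectral theorem we also have
\begin{equation}\label{eq:heat}
\sigma_h(\Theta_hF)\le C\nu^{-1/2}\sigma_{h\sqrt\nu}(F)\le C\varepsilon h^{1/2}\|F\|_* .
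\end{equation}

\emph{Step 2: descent.}
Let $\|r\|_{*,h_L}=1$, and give $r_L=r$ a minimizing splitting, with smooth part $F_L$. For $l=L,\dots,1$, put $r_l'=\bG_{h_l}^\nu r_l$ and $r_{l-1}=\bR r_l'$. Split $r_l'$ by Step~1, and call its smooth part $F_l'$. Split $r_{l-1}$ with smooth part $\Pi_{h_{l-1}}F_l'$. Denote the defects of $r_l$ and $r_l'$ by $\eta_l$ and $\eta_l'$, and their maxima over $l\ge1$ by $\eta$ and $\eta'$.

We have $\|F_l'-\Pi_{h_{l-1}}F_l'\|_0\le2h_l\|F_l'\|_1$. So Lemma~\ref{lem:transfer} and \eqref{eq:cons} give $\eta_{l-1}\le C\eta_l'$, and hence $\eta\le1+C\eta'$. On the other hand, $F_l'$ is the sum of $\Theta_{h_l}\Psi F_L$, for a multiplier $\Psi$, and a sum of the form \eqref{eq:sum}. Thus \eqref{eq:step}--\eqref{eq:heat} give $\eta'\le C\varepsilon(1+\eta)$. For large $\nu$ we conclude that $\eta'\le C\varepsilon$.

\emph{Step 3: ascent.}
The residuals $d_l=\bM_lr_l$ satisfy $d_0=0$ and
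\[
d_l=\bG_{h_l}^\nu\big[(\bI-\bZ\bR)r_l'+\bZ d_{l-1}\big].
\]
Start from the zero splitting of $d_0$, and suppose that $d_{l-1}$ has been split with defect $\zeta_{l-1}$. Since $q\ge3$, Lemma~\ref{lem:transfer} shows that the bracket has a splitting with the same smooth part as $d_{l-1}$ and with defect at most $C(\eta_l'+\zeta_{l-1})$. Step~1 then splits $d_l$ as $J_{h_l}\tilde F_l+\tilde e_l$, where $\tilde F_l$ is a sum of the form \eqref{eq:sum}. With $\zeta=\max_l\zeta_l$, it follows that
\[
\zeta_l\le\|\tilde F_l\|_*+h_l^{-1/2}\|\tilde e_l\|_{h_l}\le C\varepsilon(\eta'+\zeta).
\]
For large $\nu$ this gives $\zeta\le C\varepsilon^2$. Taking $l=L$ in the second inequality, we get $\|d_L\|_{*,h_L}\le C\varepsilon^2$.
\end{proof}

For fixed $h_0$ and $\nu$, a V-cycle costs $O(N)$ operations, where $N$ is the number of nodes on the finest level. The same is true of a W-cycle when $m\ge2$. Nested iteration then reaches second-order accuracy at the same order of cost.

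\begin{corollary}\label{cor:fmg}
Let $m\ge2$, let $p\ge q\ge3$ be odd, and fix $h_0\le h_*$. Let $u$ solve \eqref{eq:pde} with smooth $f$. Given the closest points and the sampled values of $f$ on all levels, one can compute in $O(N)$ operations a grid function $v_h$, $h=h_L$, such that
\[
\|J_hf-\bA_hv_h\|_h+\|v_h-J_hu\|_h\le C_fh^2 .
\]
\end{corollary}

\begin{proof}
Here the $O$-terms may depend on $f$. Put $\tilde u=u\circ\cp$ and $g=\Delta\tilde u-(\Delta\tilde u)\circ\cp$. The function $g$ is smooth and vanishes on $\Sf$, so $\bK_hg=O(h^4)$. Taylor expansion gives $\bA_hJ_hu=J_hf-g+O(h^2)$. Therefore
\[
u_h^*=J_hu+\frac{h^2}{2d}\,g\qquad\text{satisfies}\qquad\bA_hu_h^*=J_hf+O(h^2).
\]
By Theorem~\ref{thm:reg}, it suffices to produce a residual of size $O(h^2)$.

Solve exactly on the coarsest level. Suppose that $v_{2h}$ has residual norm $\rho_{2h}$. Since $\bP u_{2h}^*=J_hu+O(h^4)$ and $\bZ$ is bounded, the residual of $\bP v_{2h}$ equals $g$ up to a term of norm at most $C\rho_{2h}+C_fh^2$. Perform one sweep with $\omega=1$. This multiplies the residual by the bounded matrix $\bK_h-\frac{ch^2}{2d}\bI$, which maps $g$ to $O(h^2)$. Then perform one W-cycle to obtain $v_h$. By Theorem~\ref{thm:W}, a sufficiently large fixed $\nu$ gives $\rho_h\le\rho_{2h}/8+C_fh^2$. Induction yields $\rho_h\le2C_fh^2$. The costs on the successive levels form a geometric series.
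\end{proof}

\section{Conclusion}
\label{sec:conc}

For odd interpolation degree $p\ge3$ and sufficiently fine meshes, the discrete CPM on any smooth closed manifold admits scalable and optimal solvers. Square subdomain matrices can be singular when the tube is cut in the embedding space. Least-squares local solves with a spline coarse space give a condition number controlled by $H/(\delta+h)$ and the overlap multiplicity, for every partition. Multigrid applied directly to the non-symmetric system converges uniformly in the number of levels once enough sweeps are used, with at least cubic transfers in the case of the V-cycle.

The thresholds $h_*$ and $\nu_0$ have not been estimated, so the theorems do not certify a particular small number of sweeps. Even degrees, which are used in the experiments of \cite{MHR1,YHR}, are not covered, because their cardinal functions are discontinuous and Lemma~\ref{lem:kernel} fails. We also leave open whether the square local problems of RAS are uniformly stable for interfaces aligned with the normals.

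\end{document}
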